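\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Zs}{\mathcal Z^\star}
\newcommand{\xn}{x^\natural}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the dimension-free linear convergence of\\
stochastic primal-dual hybrid gradient with Gaussian data}
\author{Claude}
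\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear rate of stochastic primal-dual hybrid gradient (SPDHG) depends on a metric subregularity constant whose size is usually unknown. In this paper, we estimate this constant for separable problems with a Gaussian $n\times d$ data matrix, where $n$ and $d$ are comparable. We first consider regression with Gaussian noise, a bounded signal, and a loss and a regularizer that are real-valued, coercive, convex and piecewise linear-quadratic, the regularizer having a unique minimizer. As the dimension grows, the constant stays bounded in probability if and only if the two functions are not both piecewise linear. It is also bounded for support vector machines on a Gaussian mixture with bounded mean. For basis pursuit with nonzero entries of order one, it is bounded at any fixed distance on the recovery side of the Donoho--Tanner threshold, and is at least $\sqrt n/2$ at any fixed distance on the other side. In the bounded cases, SPDHG with standard step sizes and no restarts reaches relative accuracy $\epsilon$ in $\mathcal O(\log(1/\epsilon))$ passes over the data, at any fixed confidence level and uniformly in the dimension. In the other cases, no such bound holds for all initial points near the solution.
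\end{abstract}

\section{Introduction}

Chambolle et al.~\cite{CERS} introduced stochastic primal-dual hybrid gradient (SPDHG) as a randomized form of the primal-dual hybrid gradient method (PDHG)~\cite{CP}. We study it on the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ \sum_{i=1}^n f_i\big((Ax)_i\big)+\sum_{j=1}^d g_j(x_j),
\end{equation}
where $A\in\R^{n\times d}$ and $f_i,g_j\colon\R\to\R\cup\{+\infty\}$ are proper, lower semicontinuous and convex.

Alacaoglu, Fercoq and Cevher~\cite{AFC} proved that SPDHG converges linearly with its standard step sizes when the optimality system is metrically subregular on a region containing the iterates. Piecewise linear-quadratic (PLQ) problems, such as Lasso, support vector machines (SVM) and basis pursuit, have this property on bounded sets. Their aim was to explain the speed observed in practice. They close by noting that the proven rate is much slower than the observed one, and they ask for regularity measures that capture more of the structure of a problem.

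The obstacle is that metric subregularity of a PLQ problem is a qualitative fact. General estimates of its constant take the worst case over exponentially many submatrices of $A$, and many submatrices are nearly singular even when $A$ is Gaussian. These estimates cannot distinguish a problem that needs a fixed number of passes over the data for each digit of accuracy from one where this number grows with the dimension.

In this paper, we make this distinction for Gaussian data with $n$ and $d$ comparable. Both behaviors occur among the standard examples. What separates them is whether the equations that are active at the solution outnumber the unknowns.

\subsection{Our contributions}
Let $\eta$ be the metric subregularity constant on the region where the root mean square error per coordinate is at most one, see~\eqref{eq:eta}. The following statements about random problems hold with probability tending to one.

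\paragraph{Problems with curvature} We bound $\eta$ in terms of two counts that can be read from an approximate solution (Theorem~\ref{thm:count}). We then prove that the counts are favorable for separable PLQ problems in which a positive fraction of the functions have a strictly convex piece, under the scaling and nondegeneracy conditions of Assumption~\ref{as:gauss} (Theorem~\ref{thm:main}). Neither smoothness nor strong convexity is required.

\paragraph{Regression and classification} For regression with Gaussian noise and coercive PLQ loss and regularizer (Assumption~\ref{as:reg}), $\eta$ is bounded exactly when the two functions are not both piecewise linear (Theorem~\ref{thm:reg}). The bounded cases include Lasso, $\ell_1$-regularized Huber regression and support vector regression, at every fixed aspect ratio and regularization level and with no sparsity assumption. We also bound $\eta$ for SVM on a Gaussian mixture (Theorem~\ref{thm:svm}).

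\paragraph{Basis pursuit} For this linear program, $\eta$ has a phase transition at the exact recovery threshold. If the nonzero entries of the signal are of order one, then $\eta=\mathcal O(1)$ strictly above the threshold and $\eta\ge\sqrt n/2$ strictly below it (Theorem~\ref{thm:bp}).

\paragraph{Linear convergence} When $\eta$ and $\|A\|$ are bounded, the last iterate of SPDHG converges at a rate per epoch that is independent of the dimension and of the number of blocks. Conversely, some initial points need $\Omega(\eta)$ epochs to halve the error (Theorem~\ref{thm:rate}).

\medskip
Table~\ref{tab:summary} collects these results. Our constants do not depend on the dimension, but they may be large, and we do not predict the numerical value of the rate.

\section{Preliminaries}
\subsection{Notation}
We write $N=n+d$ and $z=(x,y)\in\R^d\times\R^n=\R^N$. An index $k\le d$ is \emph{primal} and an index $k>d$ is \emph{dual}. Norms are Euclidean or operator norms unless marked otherwise. The submatrix of $A$ with rows $S'$ and columns $S$ is $A_{S',S}$. The matrix $G\in\R^{n\times d}$ has independent standard normal entries.

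A number $\kappa\ge2$ bounds the parameters in our assumptions. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $\kappa$. We write $a\lesssim b$ for $a\le Cb$. The symbols $o_P$ and $O_P$ denote orders in probability as $N\to\infty$.

\subsection{Solution}
Let $f(u)=\sum_if_i(u_i)$, $g(x)=\sum_jg_j(x_j)$ and $\mathcal L(x,y)=g(x)+\ip{Ax}{y}-f^*(y)$. The saddle points of $\mathcal L$ form a closed convex set $\Zs=\mathcal X^\star\times\mathcal Y^\star$. They are the zeros of the maximally monotone operator
\[
F=B+M,\qquad B(z)=\partial g(x)\times\partial f^*(y),\qquad Mz=(A^\top y,-Ax).
\]
We set $\mathcal H(z';z)=\mathcal L(x',y)-\mathcal L(x,y')$. By convexity,
\begin{equation}\label{eq:gap}
\mathcal H(z';z)\ge\ip{v}{z'-z}\qquad\text{for every }v\in F(z).
\end{equation}

\subsection{Metric subregularity}
Let $\res(z)=\dist(0,F(z))$. When $\Zs\ne\emptyset$, we define
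\begin{equation}\label{eq:eta}
\eta=\sup\Big\{\frac{\dist(z,\Zs)}{\res(z)}:\ 0<\dist(z,\Zs)\le\sqrt N\Big\}.
\end{equation}
If $\eta$ is finite, then
\begin{equation}\label{eq:eb}
\min\{\dist(z,\Zs),\sqrt N\}\le\eta\res(z)\qquad\text{for all }z\in\dom F.
\end{equation}
Indeed, the path $z_\lambda=(I+\lambda F)^{-1}z$ is continuous, joins $z$ to its projection on $\Zs$, and satisfies $\res(z_\lambda)\le\res(z)$~\cite[Chapter 23]{BC}. If $\dist(z,\Zs)>\sqrt N$, we apply~\eqref{eq:eta} to a point of this path at distance $\sqrt N$ from $\Zs$.

\subsection{Piecewise linear-quadratic functions}
A proper lower semicontinuous convex function on $\R$ is \emph{$\kappa$-PLQ} if the graph of its subdifferential is a polygonal line with at most $\kappa$ pieces, each of which is horizontal, vertical, or \emph{oblique} with slope in $[1/\kappa,\kappa]$. This class is closed under conjugation. Every convex PLQ function on $\R$ belongs to it for some $\kappa$.

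We parametrize the graph of the $k$th component $B_k$ of $B$ by
\[
z_k(t_k)=(I+B_k)^{-1}t_k,\qquad w_k(t_k)=t_k-z_k(t_k),\qquad t_k\in\R.
\]
Both functions are continuous and nondecreasing. With $v(t)=w(t)+Mz(t)$, the graph of $F$ is $\{(z(t),v(t)):t\in\R^N\}$. The closed sets of parameters of the horizontal, vertical and oblique pieces of $B_k$ are denoted by $\mathsf H_k$, $\mathsf V_k$ and $\mathsf O_k$.

\subsection{Gaussian inequalities}
We use Gaussian concentration, the Gaussian Poincar\'e inequality~\cite{BLM}, and the usual bounds on the extreme singular values of $G$~\cite{DS}. We also use Gordon's comparison inequality~\cite{Gor}, in the form given in~\cite{TOH}.

\begin{lemma}\label{lem:gordon}
Let $\mathcal S_x\subset\R^d$ and $\mathcal S_y\subset\R^n$ be nonempty compact sets, let $\Phi$ be continuous, and let $\zeta=(\zeta_x,\zeta_y)$ be standard normal in $\R^N$. For every $\lambda\in\R$,
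\[
\PP\Big(\min_{x\in\mathcal S_x}\max_{y\in\mathcal S_y}\ \Phi(x,y)+\ip{Gx}{y}<\lambda\Big)
\le2\,\PP\Big(\min_{x\in\mathcal S_x}\max_{y\in\mathcal S_y}\ \Phi(x,y)+\|x\|\ip{\zeta_y}{y}-\|y\|\ip{\zeta_x}{x}\le\lambda\Big).
\]
By symmetry, the same comparison holds for the upper tails of $\max_y\min_x$.
\end{lemma}

\section{Algorithm}
We partition the rows of $A$ into $m$ blocks $A_{(1)},\dots,A_{(m)}$, and split $y$ and $f$ accordingly. Algorithm~\ref{alg} is SPDHG with uniform sampling. The choice $m=n$ samples single rows, and $m=1$ gives PDHG. An \emph{epoch} consists of $m$ iterations and costs one pass over the data on average.

\begin{algorithm}[ht]
\caption{SPDHG~\cite{CERS}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} step sizes $\tau,\sigma_1,\dots,\sigma_m$ and a point $z^0=(x^0,y^0)$. Set $q^0=0$.
\FOR{$k=0,1,\dots$}
\STATE $x^{k+1}=\prox_{\tau g}\big(x^k-\tau A^\top(y^k+mq^k)\big)$
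\STATE Choose $i\in\{1,\dots,m\}$ uniformly, independently of the past.
\STATE $y^{k+1}_{(i)}=\prox_{\sigma_if^*_{(i)}}\big(y^k_{(i)}+\sigma_iA_{(i)}x^{k+1}\big)$, with the other blocks unchanged
\STATE $q^{k+1}=y^{k+1}-y^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:alg}
The set $\Zs$ is nonempty, $\|A\|\le\kappa$, and for every block $i$,
\[
m\tau,\ \sigma_i\in[1/\kappa,\kappa],\qquad m\tau\sigma_i\|A_{(i)}\|^2\le1-1/\kappa.
\]
\end{assumption}

When the block norms are of order one, this includes the standard step sizes used in~\cite{CERS,AFC}:
\begin{equation}\label{eq:steps}
\tau=\frac{0.99}{m\max_i\|A_{(i)}\|},\qquad\sigma_i=\frac{0.99}{\|A_{(i)}\|}.
\end{equation}

\section{Convergence}
We first recall the estimate for one iteration. Let $\E_k$ be the expectation given the first $k$ draws. Let $\hat y^{k+1}$ be the result of updating all dual blocks at iteration $k$, and put $\hat z^k=(x^{k+1},\hat y^{k+1})$. Uniform sampling gives
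\begin{equation}\label{eq:unbiased}
\hat y^{k+1}=y^k+m\,\E_kq^{k+1},\qquad m\|\E_kq^{k+1}\|^2=\E_k\|q^{k+1}\|^2.
\end{equation}
With $\|y\|_{\sigma^{-1}}^2=\sum_i\|y_{(i)}\|^2/\sigma_i$, define
\[
W_k(z)=\frac{\|x^k-x\|^2}{m\tau}-2\ip{A(x^k-x)}{q^k}+\|q^k\|^2_{\sigma^{-1}}+\|y^k-y\|^2_{\sigma^{-1}},
\qquad U_k=\min_{z\in\Zs}W_k(z).
\]
The next lemma follows from~\cite[Lemma 4.1]{AFC}, which builds on~\cite{CERS}, after multiplying by $2/m$ and shifting the dual index.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:alg} hold. For every $z\in\dom g\times\dom f^*$,
\begin{gather}
\E_kW_{k+1}(z)+\tfrac2m\mathcal H(\hat z^k;z)+c\|q^k\|^2\le W_k(z),\label{eq:step}\\
\|z^k-z\|^2+\|q^k\|^2\lesssim W_k(z)\lesssim\|z^k-z\|^2+\|q^k\|^2.\notag
\end{gather}
\end{lemma}

The point $z$ may depend on the first $k$ draws. Since $\mathcal H(\cdot\,;z^\star)\ge0$ for $z^\star\in\Zs$, both $U_k$ and $\sqrt{U_k}$ are nonnegative supermartingales.

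\subsection{Linear convergence per epoch}
The rate in~\cite[Theorem 4.5]{AFC} contains the norm of an operator that grows with $m$. A bound on $\eta$ therefore does not make that rate dimension-free. The difficulty is that the primal steps are so short that their squares say little about the movement during an epoch. We first show that the dual iterate is close to optimal unless $U_k$ decreases, and then use this to control the primal iterate.

\begin{lemma}\label{lem:avg}
Let Assumption~\ref{as:alg} hold and $\eta\le\kappa$. For integers $k\ge0$ and $T\ge1$, the point $\bar z_{k,T}=\frac1{Tm}\sum_{l=k}^{k+Tm-1}\E_k\hat z^l$ satisfies
\[
\dist(\bar z_{k,T},\Zs)\lesssim T^{-1/2}\big(\sqrt{U_k}+U_k/\sqrt N\big).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:unbiased},
\begin{equation}\label{eq:avg}
\bar z_{k,T}=\E_k\Big[\frac1{Tm}\sum_{l=k}^{k+Tm-1}(x^{l+1},y^l)+\frac1T(0,y^{k+Tm}-y^k)\Big].
\end{equation}
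Let $z^\star$ attain $U_k$. Lemma~\ref{lem:step} gives $\E_k\|z^l-z^\star\|^2\lesssim U_k$ for $l\ge k$, so $\|\bar z_{k,T}-z^\star\|^2\lesssim U_k$. Put $z=(I+F)^{-1}\bar z_{k,T}$ and $v=\bar z_{k,T}-z\in F(z)$. The resolvent is nonexpansive, so $\|z-z^\star\|^2\lesssim U_k$. Summing~\eqref{eq:step} and using~\eqref{eq:gap}, we get $2T\|v\|^2\le W_k(z)\lesssim U_k$. Finally,~\eqref{eq:eb} gives $\dist(z,\Zs)\lesssim(1+\sqrt{U_k/N})\|v\|$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let Assumption~\ref{as:alg} hold, $\eta\le\kappa$ and $R\ge1$. There are an integer $T$ and $\theta\in(0,1)$, depending only on $\kappa$ and $R$, such that $U_k\le RN$ implies $\E_k\sqrt{U_{k+(T+1)m}}\le(1-\theta/2)\sqrt{U_k}$.
\end{lemma}
\begin{proof}
We take $T=Q^4$ and $\theta=Q^{-8}$ for an integer $Q\ge2$ chosen at the end. Constants in this proof may depend on $R$, but not on $Q$. We condition on the first $k$ draws and relabel $k$ as $0$, allowing $q^0\ne0$. Let $D^2=U_0=W_0(z^\star)$ with $z^\star\in\Zs$.

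If $\E U_{(T+1)m}\le(1-\theta)D^2$, Jensen's inequality gives the result. Otherwise,~\eqref{eq:step} yields
\begin{equation}\label{eq:small}
\sum_{l=0}^{Tm}\E\Big[\tfrac2m\mathcal H(\hat z^l;z^\star)+c\|q^l\|^2\Big]\le\theta D^2.
\end{equation}

\emph{Dual iterates.} Split each $q^{i+1}$ into its conditional mean and a martingale difference. By~\eqref{eq:unbiased} and~\eqref{eq:small}, for $l\le Tm$,
\[
\E\|y^l-y^0\|^2\le2(1+T)\sum_{i=1}^{Tm}\E\|q^i\|^2\lesssim Q^{-4}D^2.
\]
By~\eqref{eq:avg}, the dual part of $\bar z_{0,T}$ is within $CQ^{-2}D$ of $y^0$. Lemma~\ref{lem:avg} then gives $\dist(y^0,\mathcal Y^\star)\lesssim Q^{-2}D$. As $\Zs$ is a product, $y^\star$ is the projection of $y^0$ on $\mathcal Y^\star$ in the norm $\|\cdot\|_{\sigma^{-1}}$. Hence
\begin{equation}\label{eq:dualclose}
\E\|y^l-y^\star\|^2+\E\|q^l\|^2\lesssim Q^{-4}D^2,\qquad l\le Tm.
\end{equation}

\emph{Primal iterates.} By~\eqref{eq:small}, some $j\in\{1,\dots,m\}$ has $\E\mathcal H(\hat z^{j-1};z^\star)\le\theta D^2$. With $\mathcal L^\star=\mathcal L(z^\star)$, we have the identity
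\[
\mathcal L(x,y)-\mathcal L^\star=[\mathcal L(x,y^\star)-\mathcal L^\star]+[\mathcal L(x^\star,y)-\mathcal L^\star]+\ip{A(x-x^\star)}{y-y^\star},
\]
where the first bracket is nonnegative and the second is nonpositive. For $i\ge j$, it follows that
\[
-\mathcal H\big(\hat z^i;(x^j,y^\star)\big)\le\mathcal L(x^j,\hat y^{i+1})-\mathcal L^\star
\le\mathcal H(\hat z^{j-1};z^\star)+\ip{A(x^j-x^\star)}{\hat y^{i+1}-y^\star}.
\]
We sum~\eqref{eq:step} with $z=(x^j,y^\star)$ and use~\eqref{eq:unbiased}. For $j<l\le j+Qm\le Tm$, this gives
\[
\E W_l(x^j,y^\star)\le\E W_j(x^j,y^\star)+2Q\theta D^2
+2\,\E\Big\langle A(x^j-x^\star),\ \frac1m\sum_{i=j}^{l-1}(y^i-y^\star)+y^l-y^j\Big\rangle.
\]
By~\eqref{eq:dualclose} and $\E\|x^j-x^\star\|^2\lesssim D^2$, the right side is at most $CD^2/Q$. Thus $\E\|x^l-x^j\|^2\lesssim D^2/Q$, and the primal part of $\bar z_{j,Q}$ is at expected distance at most $CD/\sqrt Q$ from $x^j$. Lemma~\ref{lem:avg} and $\E U_j\le D^2\le RN$ give $\E\dist(x^j,\mathcal X^\star)\lesssim D/\sqrt Q$. With~\eqref{eq:dualclose}, we obtain
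\[
\E\sqrt{U_{(T+1)m}}\le\E\sqrt{U_j}\le CD/\sqrt Q.
\]
This is at most $D/2$ for $Q$ large enough.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:alg} hold.
\begin{enumerate}
\item[(i)] Suppose that $\eta\le\kappa$ and $\dist(z^0,\Zs)\le\kappa\sqrt N$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:rate}
\dist(z^k,\Zs)\le C_\alpha\,e^{-ck/m}\dist(z^0,\Zs)\qquad\text{for all }k\ge0.
\end{equation}
Here $c$ depends only on $\kappa$, and $C_\alpha$ only on $\kappa$ and $\alpha$.
\item[(ii)] For every $\eta'\in(0,\eta)$, there is an initial point with $0<\dist(z^0,\Zs)\le\sqrt N$ such that
\[
\PP\big(\dist(z^k,\Zs)\le\tfrac12\dist(z^0,\Zs)\big)\le C\,(1+k/m)^2/\eta'^2\qquad\text{for all }k\ge0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix $R\ge1$ and take $T,\theta$ from Lemma~\ref{lem:contract}. Put $K=(T+1)m$, $\beta=1-\theta/2$, and $\Omega_i=\{U_{lK}\le RN\text{ for all }l\le i\}$. Then $\E[\sqrt{U_{iK}}\,1_{\Omega_i}]\le\beta^i\sqrt{U_0}$. The maximal inequality for nonnegative supermartingales gives
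\[
\PP\Big(\bigcap_i\Omega_i\Big)\ge1-\frac{U_0}{RN},\qquad
\PP\Big(\Omega_i\cap\Big\{\sup_{k\ge iK}\sqrt{U_k}>\Lambda\beta^{i/2}\sqrt{U_0}\Big\}\Big)\le\frac{\beta^{i/2}}\Lambda.
\]
Take $\Lambda=4/(\alpha(1-\sqrt\beta))$ and sum over $i$. With probability at least $1-\alpha/4-U_0/(RN)$,
\begin{equation}\label{eq:stage}
\sqrt{U_k}\le C(R,\alpha)\,e^{-c(R)k/m}\sqrt{U_0}\qquad\text{for all }k.
\end{equation}
The same argument applies conditionally from any later time.

First use~\eqref{eq:stage} with $R=C/\alpha$, so that $U_0/(RN)\le\alpha/4$. It gives $U_{k_0}\le\alpha N/4$ at a deterministic time $k_0\le C_\alpha m$. Then use it from time $k_0$ with $R=1$. This proves~\eqref{eq:rate} with $c=c(1)$.

(ii) By~\eqref{eq:eta}, choose $z^0$ and $v\in F(z^0)$ with $\eta'\|v\|\le\dist(z^0,\Zs)\in(0,\sqrt N]$. Put $D^2=\max_{l\le k}\E\|z^l-z^0\|^2$. We have $W_0(z^0)=0$. For $l\le k$,~\eqref{eq:step},~\eqref{eq:gap} and~\eqref{eq:unbiased} give
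\[
\E W_l(z^0)\le-\frac2m\sum_{i<l}\E\ip{v}{\hat z^i-z^0}\lesssim(1+k/m)\|v\|D.
\]
Hence $D\lesssim(1+k/m)\|v\|$, and Markov's inequality concludes the proof.
\end{proof}

\subsection{A counting criterion for metric subregularity}
We now estimate $\eta$. The first step says that all submatrices that are far from square are well conditioned simultaneously.

\begin{lemma}\label{lem:sub}
Let $A=A_0+G/\sqrt N$, where $A_0$ is deterministic and $\|A_0\|\le\kappa$. For $\varepsilon\in(0,1)$, there is $K_0=K_0(\kappa,\varepsilon)$ such that, with probability at least $1-2e^{-N/2}$, we have $\|A\|\le\kappa+3$ and, for all $x,y$ and $I\subset\{1,\dots,N\}$,
\[
\|x\|\le K_0\|(x,Ax)_I\|\ \text{ if }|I|\ge d+\varepsilon N,\qquad
\|y\|\le K_0\|(A^\top y,y)_I\|\ \text{ if }|I|\ge n+\varepsilon N.
\]
\end{lemma}
\begin{proof}
The bound $\|A\|\le L:=\kappa+3$ fails with probability at most $e^{-N/2}$. Let $S\ne\emptyset$ be a set of columns and $S'$ a set of $p\ge|S|+\varepsilon N$ rows. For a fixed unit vector $h$, the vector $A_{S',S}h$ is Gaussian with covariance $I/N$. Bounding its density by the maximum gives, for $s\in(0,1)$,
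\[
\PP(\|A_{S',S}h\|\le2s)\le(eN/p)^{p/2}(2s)^p\le e^{N/2}(2s)^p.
\]
The unit sphere of $\R^S$ has an $(s/L)$-net with at most $(3L/s)^{|S|}$ points. We take a union bound over the net, over at most $2^N$ pairs $(S',S)$, and over the two choices $A$ and $A^\top$. The total is at most $2(12\sqrt eL)^Ns^{\varepsilon N}$, which is below $e^{-N/2}$ for small $s=s(\kappa,\varepsilon)$. Outside these events, $\|A_{S',S}h\|\ge s\|h\|$ for all such pairs and all $h$.

Given $I$ with $|I|\ge d+\varepsilon N$, let $S$ be the primal indices outside $I$ and $S'$ the rows whose dual indices lie in $I$. Then $|S'|\ge|S|+\varepsilon N$, so $s\|x_S\|\le\|(Ax)_{S'}\|+L\|x_{S^c}\|$. This proves the first estimate, and the second is symmetric.
\end{proof}

Define
\[
(\mathsf E^x_k,\mathsf E^y_k)=\begin{cases}(\mathsf H_k,\mathsf V_k),&k\le d,\\(\mathsf V_k,\mathsf H_k),&k>d,\end{cases}
\qquad
\begin{aligned}
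N_x(t,\delta)&=\#\{k:\dist(t_k,\mathsf E^x_k)>\delta\},\\
N_y(t,\delta)&=\#\{k:\dist(t_k,\mathsf E^y_k)>\delta\}.
\end{aligned}
\]
Thus $N_x$ counts the terms of~\eqref{eq:prob} that have no affine piece near the current point. Each such term resists a change in the $d$ primal unknowns. Likewise, $N_y$ counts the terms of the dual problem that resist a change in the $n$ dual unknowns. Only an index on an oblique piece can contribute to both counts.

\begin{theorem}\label{thm:count}
For $\varepsilon,\delta\in(0,1)$, there is $\rho=\rho(\kappa,\varepsilon,\delta)>0$ with the following property. Suppose that $A$ satisfies the conclusions of Lemma~\ref{lem:sub}, that all $f_i,g_j$ are $\kappa$-PLQ, and that some $t^\circ\in\R^N$ satisfies
\begin{equation}\label{eq:cert}
N_x(t^\circ,\delta)\ge d+2\varepsilon N,\qquad N_y(t^\circ,\delta)\ge n+2\varepsilon N,\qquad\|v(t^\circ)\|\le\rho\sqrt N.
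\end{equation}
Then $\Zs=\{z^\star\}$, $\|z^\star-z(t^\circ)\|\le\sqrt N$, and $\eta\le1/\rho$.
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the closed ball with center $t^\circ$ and radius $r\sqrt N$, where $r=\delta\sqrt{\varepsilon/2}$. Take $t,t'\in\mathcal B$ and let $\Delta$ denote differences between the two points. At most $\varepsilon N$ indices have $t_k$ or $t_k'$ farther than $\delta$ from $t^\circ_k$. Hence the interval between $t_k$ and $t'_k$ misses $\mathsf E^x_k$ for all $k$ in a set $I$ of size at least $d+\varepsilon N$. For $k\in I$, the bounds on the slopes give
\[
(\Delta z_k)^2\le\kappa\,\Delta z_k\Delta w_k\quad(k\le d),\qquad
(\Delta w_k)^2\le\kappa\,\Delta z_k\Delta w_k\quad(k>d).
\]
All $N$ products $\Delta z_k\Delta w_k$ are nonnegative, and they sum to $\ip{\Delta v}{\Delta z}$ because $M$ is skew. The dual part of $\Delta w-\Delta v$ is $A\Delta x$. Lemma~\ref{lem:sub} therefore gives
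\[
\|\Delta x\|^2\le2K_0^2\big(\kappa\ip{\Delta v}{\Delta z}+\|\Delta v\|^2\big).
\]
The second count gives the same bound for $\|\Delta y\|^2$. We add the two bounds, solve the quadratic inequality for $\|\Delta z\|$, and use $\Delta t=\Delta z+\Delta v-M\Delta z$. For some $K=K(\kappa,\varepsilon)$, we obtain
\begin{equation}\label{eq:bilip}
\|\Delta z\|\le\|\Delta t\|\le K\|\Delta v\|\qquad\text{on }\mathcal B.
\end{equation}

The map $v$ is continuous and injective on $\mathcal B$. By invariance of domain and~\eqref{eq:bilip}, the image of the interior of $\mathcal B$ contains the open ball with center $v(t^\circ)$ and radius $r\sqrt N/K$. For $v'$ in this ball, the set
\[
\{t:v(t)=v'\}=\{z+v'-Mz:z\in F^{-1}(v')\}
\]
is convex and meets the interior of $\mathcal B$ in exactly one point. It is therefore a singleton.

Set $\rho=r/(2K)$. The ball above contains every $v'$ with $\|v'\|<\rho\sqrt N$. Taking $v'=0$ gives the unique solution and its location. If $\res(z)<\rho\sqrt N$, then~\eqref{eq:bilip} gives $\|z-z^\star\|\le K\res(z)$. Otherwise, $\sqrt N\le\res(z)/\rho$. Hence $\eta\le1/\rho$.
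\end{proof}

\subsection{Problems with curvature}
It could happen that the whole surplus from the oblique pieces goes to one count and leaves the other count critical. We show that a Gaussian matrix rules this out.

\begin{assumption}\label{as:gauss}
Problem~\eqref{eq:prob} has the following properties.
\begin{enumerate}
\item $A=A_0+G/\sqrt N$, where $A_0$ is deterministic with Frobenius norm at most $\kappa$. All $f_i,g_j$ are deterministic and $\kappa$-PLQ.
\item At least $N/\kappa$ primal indices and at least $N/\kappa$ dual indices are \emph{marked}. A marked index $k$ has a parameter interval $J_k$ of length $1/\kappa$, contained in one nonvertical piece of $B_k$, on which $|z_k|,|w_k|\le\kappa$.
\item With probability at least $1/2$, some $z^\star\in\Zs$ has $\|z^\star\|\le\kappa\sqrt N$, and every $z$ with $\res(z)\le\sqrt N/\kappa$ has $\min\{\|x\|,\|y\|\}\ge\sqrt N/\kappa$.
\end{enumerate}
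\end{assumption}

The last condition says that the primal and dual solutions both have entries of order one on average. It is verified for the examples in Section~\ref{sec:examples}.

The next lemma describes an approximate solution by a scalar Gaussian model. Part (d) divides the surplus between the two counts. The proof is in Section~\ref{sec:pfscalar}.

\begin{lemma}\label{lem:scalar}
Let Assumption~\ref{as:gauss} hold. There are $c,C,\mu_0>0$, depending only on $\kappa$, such that the following holds for each fixed $\mu\in(0,\mu_0]$ and $N\ge N_0(\kappa,\mu)$. There are a vector $t^\circ=t^\circ(G)$ and real random variables $\Theta_1,\dots,\Theta_N$ such that:
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, $\|z(t^\circ)\|\le C\sqrt N$ and $\|v(t^\circ)\|\le C\mu\sqrt N$.
\item[(b)] For deterministic $1$-Lipschitz functions $\psi_k$, $\sum_k\psi_k(t_k^\circ)=\sum_k\E\psi_k(\Theta_k)+o_P(N)$.
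\item[(c)] Each $\Theta_k$ has a density bounded by $C$. For all but $N/(2\kappa)$ marked indices, the density is at least $c$ on $J_k$.
\item[(d)] With $\omega=c\sum_k\PP(\Theta_k\in\mathsf O_k)-C\mu N$,
\[
\sum_k\PP(\Theta_k\in\mathsf E^x_k)\le n-\omega,\qquad\sum_k\PP(\Theta_k\in\mathsf E^y_k)\le d-\omega.
\]
\end{enumerate}
The error terms are uniform over problems with the same $\kappa$ and $\mu$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:gauss} hold, and suppose that at least $N/\kappa$ of the intervals $J_k$ lie in oblique pieces. With probability at least $1-Ce^{-cN}$, the primal-dual solution $z^\star$ is unique, $\|z^\star\|\le C\sqrt N$, and $\eta\le C$. The constants depend only on $\kappa$.
\end{theorem}
\begin{proof}
By enlarging $C$, we may assume that $N$ is large. Lemma~\ref{lem:scalar}(c) gives $\sum_k\PP(\Theta_k\in\mathsf O_k)\ge cN$. It also shows that $\Theta_k$ lies within $2\delta$ of a corner parameter with probability at most $C\delta$. By part (d),
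\[
\min\big\{\E N_x(\Theta,2\delta)-d,\ \E N_y(\Theta,2\delta)-n\big\}\ge\big(c-C\mu-C\delta\big)N.
\]
Choose $\varepsilon,\delta\in(0,1)$, depending only on $\kappa$, so that the right side is at least $3\varepsilon N$ for all small $\mu$. Let $\rho$ be given by Theorem~\ref{thm:count}. As $\rho$ does not depend on $\mu$, we can now fix $\mu$ so that the residual in Lemma~\ref{lem:scalar}(a) is at most $\rho\sqrt N/2$.

Apply part (b), after rescaling, to $\psi_k(s)=\min\{1,(\dist(s,\mathsf E^x_k)/\delta-1)_+\}$ and to its analogue for $\mathsf E^y_k$. With probability $1-o(1)$, the point $t^\circ$ satisfies both counts in~\eqref{eq:cert}, has residual at most $\rho\sqrt N/2$, and has $\|z(t^\circ)\|\le C\sqrt N$. Let $\mathcal G$ be the set of such matrices $G$.

For large $N$, the set $\mathcal G$ has measure at least $1/2$. Put $c_0=\rho/(2C)$. By Gaussian concentration, $G$ is within Frobenius distance $c_0\sqrt N$ of some $G'\in\mathcal G$ with probability at least $1-e^{-c_0^2N/2}$. Replacing $G'$ by $G$ changes $A$ by at most $c_0$ in norm, so $t^\circ(G')$ satisfies~\eqref{eq:cert} for $A$. Lemma~\ref{lem:sub} and Theorem~\ref{thm:count} conclude the proof.
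\end{proof}

\subsection{Regression and classification}\label{sec:examples}
Without oblique pieces, $N_x+N_y\le N$, and Theorem~\ref{thm:count} cannot apply. The next lemma shows that a square active system does force $\eta$ to be large.

\begin{lemma}\label{lem:square}
Let $A=G/\sqrt N$. With probability at least $1-e^{-N}$, the following holds for all choices of $f_i,g_j$. Suppose that $\Zs\neq\emptyset$ and $\mathcal X^\star=\{x^\star\}$. Suppose also that $|S|=|S'|\ge1$, that $g_j$ is affine near $x^\star_j$ for $j\in S$, and that $f_i$ is affine near $(Ax^\star)_i$ for $i\notin S'$. Then $\eta\ge\sqrt{|S|}/2$.
\end{lemma}
\begin{proof}
For a $p\times p$ submatrix $G'$ of $G$, the matrix $W=G'^\top G'$ has density proportional to $\det(W)^{-1/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone. Translating by $sI$ shows that $\PP(W\succeq sI)\le e^{-ps/2}$. Take $s=4N/p$ and a union bound over at most $2^N$ submatrices. With probability at least $1-e^{-N}$, every $p\times p$ submatrix of $A$ has a singular value at most $2/\sqrt p$.

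Choose a unit vector $h$ supported on $S$ with $\|(Ah)_{S'}\|\le2/\sqrt{|S|}$, and take $y^\star\in\mathcal Y^\star$. For small $s>0$, the point $z=(x^\star+sh,y^\star)$ satisfies all optimality conditions except those of the rows in $S'$. Thus $\res(z)\le s\|(Ah)_{S'}\|$, while $\dist(z,\Zs)=s$.
\end{proof}

Consider the regression problem
\begin{equation}\label{eq:reg}
\min_{x\in\R^d}\ \sum_{i=1}^n\ell\big((Ax)_i-b_i\big)+\sum_{j=1}^dr(x_j),\qquad A=G/\sqrt N,\quad b=A\xn+e.
\end{equation}

\begin{assumption}\label{as:reg}
The functions $\ell,r\colon\R\to\R$ are fixed, convex, PLQ and coercive, and $r$ has a unique minimizer. We have $n,d\ge N/\kappa$. The signal is deterministic with $\|\xn\|_\infty\le\kappa$. The noise $e$ is independent of $G$ and has independent centered Gaussian entries of fixed positive variance.
\end{assumption}

\begin{lemma}\label{lem:verify}
Let Assumption~\ref{as:reg} hold. Write~\eqref{eq:reg} in the variable $x-\xn$ and condition on $e$. For $e$ in a set of probability $1-o(1)$, Assumption~\ref{as:gauss} holds with a constant that depends only on $\ell$, $r$, $\kappa$ and the noise variance.
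\end{lemma}

The proof is in Section~\ref{sec:pfverify}. The change of variable does not affect $\eta$.

\begin{theorem}\label{thm:reg}
Let Assumption~\ref{as:reg} hold and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $\ell$ or $r$ is not piecewise linear, then with probability tending to one, the solution $z^\star$ is unique, $\|z^\star\|\le C\sqrt N$, and $\eta\le C$. The constant depends only on $\ell$, $r$, $\kappa$ and the noise variance.
\item[(ii)] If both are piecewise linear, then $\eta\to\infty$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The graphs of the $B_k$ are translates of the graphs of $\partial r$ and $\partial\ell^*$. With probability $1-o(1)$, the translations are bounded for all primal indices and for at least half of the dual indices. One of the two graphs has an oblique piece, and we choose the corresponding intervals $J_k$ inside it. Lemma~\ref{lem:verify} and Theorem~\ref{thm:main} give the result.

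(ii) For a primal solution $x$, let $S$ contain the indices $j$ where $x_j$ is not a kink of $r$. Let $S'$ contain the rows where $(Ax-b)_i$ is a kink of $\ell$. We claim that, almost surely, $|S|=|S'|$ for every solution. There are finitely many choices of these sets, of the kinks and of the slopes, so we may fix one choice.

If $|S'|>|S|$, then, given $A$, the vector $e_{S'}$ must lie in a proper affine subspace. This has probability zero. If $|S|>|S'|$, the optimality conditions put $r'(x_S)+A_{S'^c,S}^\top y_{S'^c}$ in the row space of $A_{S',S}$, where the entries of $y_{S'^c}$ are slopes of $\ell$. This vector is independent of $A_{S',S}$. It is nonzero almost surely, because $r$ has no zero slope. The row space is a uniformly random proper subspace, so this event also has probability zero. The claim follows.

All square submatrices of $A$ are invertible almost surely. Hence there are finitely many primal solutions, and by convexity there is only one, $x^\star$.

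Fix $\eta_0<\infty$ and work in the translated variable. Apply Lemma~\ref{lem:scalar}(b,c) to bump functions supported in the middle halves of the primal intervals $J_k$. With probability $1-o(1)$, at least $cN$ primal coordinates of $z(t^\circ)$ are at distance at least $c$ from all kinks. Here $c$ is independent of $\mu$. If $\eta\le\eta_0$ and $\mu$ is small, then~\eqref{eq:eb} and Lemma~\ref{lem:scalar}(a) give $\dist(z(t^\circ),\Zs)\le C\eta_0\mu\sqrt N$. For $\mu$ small in terms of $\eta_0$, this forces $|S|\ge cN/2$ at $x^\star$. Lemma~\ref{lem:square} then gives $\eta\ge\sqrt{cN/8}$, a contradiction for large $N$. Thus $\PP(\eta\le\eta_0)\to0$.
\end{proof}

For classification, let sample $i$ have label $s_i\in\{\pm1\}$ and feature vector $(s_iu+G_i)/\sqrt N$, where $u\in\R^d$ is deterministic and the labels are independent of the rows $G_i$ of $G$. After multiplying each row by its label, the SVM problem has the law of
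\begin{equation}\label{eq:svm}
\min_{x\in\R^d}\ \sum_{i=1}^n\big(1-(Ax)_i\big)_++\frac\lambda2\|x\|^2,\qquad A=(\mathbf 1u^\top+G)/\sqrt N.
\end{equation}

\begin{theorem}\label{thm:svm}
Suppose that $n,d\ge N/\kappa$, $\|u\|\le\kappa$ and $\lambda\in[1/\kappa,\kappa]$. Then the conclusions of Theorem~\ref{thm:main} hold for~\eqref{eq:svm}.
\end{theorem}
\begin{proof}
Each $\partial g_j$ is oblique and each $\partial f_i^*$ is horizontal over $[-1,0]$. It remains to check the third part of Assumption~\ref{as:gauss}. Comparison with $x=0$ gives $\|x^\star\|^2\le2n/\lambda$, and $y^\star\in[-1,0]^n$. With probability $1-o(1)$, we have $\|A\|\le C$ and $\|A^\top\mathbf 1\|\ge c\sqrt N$.

Suppose that $\res(z)\le\delta\sqrt N$ and $\|x\|\le\delta\sqrt N$. Then $y\in\partial f(w)$ for some $\|w\|\le C\delta\sqrt N$. Thus $y_i=-1$ for all but $C\delta^2N$ rows, and $\|y+\mathbf 1\|\le C\delta\sqrt N$. For small $\delta$, this contradicts $\|\lambda x+A^\top y\|\le\res(z)$. Hence $\res(z)\le\min\{1,\lambda/2\}\delta\sqrt N$ implies $\|x\|>\delta\sqrt N$, and then $\|A^\top y\|\ge\lambda\delta\sqrt N/2$.
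\end{proof}

\subsection{Basis pursuit}
A linear program can escape Lemma~\ref{lem:square} by being highly degenerate. This happens for
\begin{equation}\label{eq:bp}
\min_{x\in\R^d}\|x\|_1\quad\text{subject to}\quad Ax=A\xn,\qquad A=G/\sqrt N,
\end{equation}
when the signal is recovered exactly. The dual solution is then not unique, so we use a different argument. Let $\xn$ be deterministic with $s\ge1$ nonzero entries, and let $x_{\min}$ be their smallest magnitude. The Donoho--Tanner threshold~\cite{DT,ALMT} for $n/d$ is $\Psi(s/d)$, where, with $\zeta$ standard normal,
\[
\Psi(\varrho)=\inf_{\lambda\ge0}\big\{\varrho(1+\lambda^2)+(1-\varrho)\,\E(|\zeta|-\lambda)_+^2\big\}.
\]
We use the following consequence of~\cite[Theorem II and Proposition 4.5]{ALMT}. If $n\le d\,\Psi(s/d)-2\sqrt d-a$ with $a\ge0$, then $\xn$ is the unique solution of~\eqref{eq:bp} with probability at most $4e^{-a^2/(8d)}$.

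\begin{theorem}\label{thm:bp}
Fix $\varepsilon\in(0,1)$. The following statements hold with probability at least $1-Ce^{-cN}$, where $c,C$ depend only on $\varepsilon$.
\begin{enumerate}
\item[(i)] If $\Psi(s/d)+\varepsilon\le n/d\le1-\varepsilon$, then $\mathcal X^\star=\{\xn\}$, every dual solution has norm at most $C\sqrt N$, and $\eta\le C(1+1/x_{\min})$.
\item[(ii)] If $\varepsilon\le n/d\le\Psi(s/d)-\varepsilon$, then $\eta\ge\sqrt n/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\mathcal K$ be the subdifferential of $\|\cdot\|_1$ at $\xn$, with support function $p(h)=\max_{\xi\in\mathcal K}\ip\xi h$. The first term in the definition of $\Psi$ increases with $\lambda$, and the second decreases to zero. Restricting $\lambda$ to a suitable interval $[c,C]$ therefore increases the infimum by at most $\varepsilon/2$. For some $\lambda\in[c,C]$, we get $\E\dist(\zeta_x,\lambda\mathcal K)^2\le n-\varepsilon d/2$.

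Apply Lemma~\ref{lem:gordon} on the unit spheres with $\Phi(h,y)=\lambda p(h)$. The comparison value is at least $\|\zeta_y\|-\dist(\zeta_x,\lambda\mathcal K)$. This is a $\sqrt2$-Lipschitz function of $\zeta$ with mean at least $\varepsilon\sqrt d/4-1$. With probability at least $1-Ce^{-cN}$, we obtain
\begin{equation}\label{eq:nsp}
p(h)+R\|Ah\|\ge\rho\|h\|\quad\text{for all }h,\qquad R=\sqrt N/\lambda,\quad\rho=c\sqrt N.
\end{equation}
Since $n\le(1-\varepsilon)d$, we may also assume that $\|y\|\le C\|A^\top y\|$ for all $y$. Both sides of~\eqref{eq:nsp} are support functions, so
\begin{equation}\label{eq:ball}
\{h:\|h\|\le\rho\}\subset\mathcal K+\{A^\top y:\|y\|\le R\}.
\end{equation}
In particular, $\xn$ is a solution and $\mathcal Y^\star=\{y:-A^\top y\in\mathcal K\}$ is nonempty.

Let $\res(z)\le\rho/2$ and put $h=x-\xn$. Choose a subgradient $\xi$ of $\|\cdot\|_1$ at $x$ such that $v=\xi+A^\top y$ satisfies $\|v\|^2+\|Ah\|^2=\res(z)^2$. Since $\|\xi\|\le\sqrt d$, we have $\|y\|\le C\sqrt N$. By convexity,
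\[
p(h)\le\|x\|_1-\|\xn\|_1\le\ip\xi h=\ip vh-\ip y{Ah}.
\]
Inserting this in~\eqref{eq:nsp} gives $(\rho/2)\|h\|\le(R+\|y\|)\|Ah\|$, so $\|h\|\le C\res(z)$.

On the support of $\xn$, the inequality $\xi_j\ne\sign\xn_j$ implies $|h_j|\ge x_{\min}$. Thus $\dist(\xi,\mathcal K)\le2\|h\|/x_{\min}$, and
\[
-A^\top y\in\mathcal K+u\quad\text{for some }u\text{ with }\|u\|\le C(1+1/x_{\min})\res(z).
\]
If $u=0$, then $y\in\mathcal Y^\star$. Otherwise,~\eqref{eq:ball} gives $y'$ with $\|y'\|\le R$ and $-A^\top y'\in\mathcal K-\rho u/\|u\|$. As in Robinson's error bound~\cite{Rob}, we cancel the two violations by a convex combination. With $\theta=\|u\|/(\|u\|+\rho)$, we have $(1-\theta)y+\theta y'\in\mathcal Y^\star$. Therefore
\[
\dist(y,\mathcal Y^\star)\le\theta(\|y\|+R)\le C\|u\|.
\]
This proves the bound for $\res(z)\le\rho/2$. For all other points, $\sqrt N\le C\res(z)$.

(ii) Three facts hold almost surely, by conditioning on all columns but one. Any $n$ columns of $A$ are independent. The vector $A\xn$ is not in the span of fewer than $n$ columns, unless they include the support of $\xn$. Finally, if $A^\top y$ has $n$ entries in $\{\pm1\}$, then it has no further such entry.

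By the cited result of~\cite{ALMT}, with probability at least $1-Ce^{-cN}$ the solution polytope has an extreme point $x^\star\ne\xn$. The columns in its support $S$ are independent, since otherwise we could move in both directions along a null vector. The second fact then forces $|S|=n$. By the third fact, a dual solution has $|(A^\top y^\star)_j|<1$ for $j\notin S$. Every primal solution is thus supported on $S$, and $x^\star$ is unique. We apply Lemma~\ref{lem:square} with $S'=\{1,\dots,n\}$.
\end{proof}

We can now combine the estimates of $\eta$ with the analysis of the algorithm.

\begin{corollary}\label{cor:final}
Consider the setting of Theorem~\ref{thm:main}, Theorem~\ref{thm:reg}(i) or Theorem~\ref{thm:svm}, or that of Theorem~\ref{thm:bp}(i) with all nonzero $|\xn_j|$ in $[1/\kappa,\kappa]$. With probability tending to one over the data, the following holds for every partition of the rows and every $\alpha\in(0,1)$. Algorithm~\ref{alg}, started at $z^0=0$ with the step sizes~\eqref{eq:steps}, satisfies~\eqref{eq:rate} with probability at least $1-\alpha$ over the sampling. The constants are independent of $n$, $d$ and $m$.
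\end{corollary}
\begin{proof}
With probability tending to one, $\|A\|\le C$ and every row has norm at least $c$. The cited theorems give $\eta\le C$ and $\dist(0,\Zs)\le C\sqrt N$. Theorem~\ref{thm:rate}(i) applies with a larger $\kappa$.
\end{proof}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Problem & $\eta$ & Epochs & Theorem\\
\midrule
Regression, $\ell$ or $r$ not piecewise linear & $\mathcal O(1)$ & $\mathcal O(\log(1/\epsilon))$ for accuracy $\epsilon$ & \ref{thm:reg}(i)\\
Regression, $\ell$ and $r$ piecewise linear & $\to\infty$ & unbounded for one halving & \ref{thm:reg}(ii)\\
SVM on a Gaussian mixture & $\mathcal O(1)$ & $\mathcal O(\log(1/\epsilon))$ for accuracy $\epsilon$ & \ref{thm:svm}\\
Basis pursuit, above the threshold & $\mathcal O(1)$ & $\mathcal O(\log(1/\epsilon))$ for accuracy $\epsilon$ & \ref{thm:bp}(i)\\
Basis pursuit, below the threshold & $\ge\sqrt n/2$ & $\Omega(\sqrt n)$ for one halving & \ref{thm:bp}(ii)\\
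\bottomrule
\end{tabular}
\caption{SPDHG with Gaussian data and comparable $n,d$, under the assumptions of the listed theorems. For basis pursuit above the threshold, the nonzero entries are of order one. The lower bounds concern the worst initial point within distance $\sqrt N$ of $\Zs$.}\label{tab:summary}
\end{table}

\section{Related works}
\textit{Primal-dual methods under regularity.} Linear rates have been derived from metric subregularity~\cite{AFC,LY}, from sharpness~\cite{AHLL}, and from quadratic growth of a smoothed gap~\cite{Fer,XL}. They are expressed through a regularity constant of the instance. The use of averaged iterates in Lemma~\ref{lem:avg} is inspired by the restart analyses of~\cite{AHLL,Fer}, although our algorithm does not restart. Local linear convergence is studied in~\cite{DZ,LFP,DILY,DLY}, including for basis pursuit. Corollary~\ref{cor:final} also covers the phase before identification of the active set. For restarted PDHG on random linear programs, Xiong~\cite{Xio} obtains bounds that are polynomial in the dimension.\\[2mm]
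\textit{High-dimensional statistics.} The closest precedent for Theorem~\ref{thm:count} is the analysis of Lasso by Bayati and Montanari~\cite{BM}. They combine a count of nearly active coordinates with a lower bound on singular values of submatrices. This argument was developed into dimension-free stability estimates in~\cite{MM,CMW}, so the good conditioning of Gaussian Lasso itself is essentially known. These works use the squared loss. We treat general PLQ functions on both sides by using two counts, and we identify the cases where the conclusion fails. The scalar model in Lemma~\ref{lem:scalar} and the use of Gordon's inequality to locate a solution follow~\cite{TOH,TAH}. A similar role for the balance between constraints and unknowns appears in the physics of jamming~\cite{FP}.\\[2mm]
\textit{Fast sparse recovery.} Other algorithms are known to exploit random designs. They include approximate message passing~\cite{DMM}, gradient methods up to statistical precision~\cite{ANW}, and projected gradient with a known constraint radius~\cite{ORS}. Restarted methods benefit from primal sharpness, which follows from null space conditions such as~\eqref{eq:nsp}~\cite{RBA,DW}. Theorem~\ref{thm:bp} also controls the distance to the dual solution set, as the analysis of unmodified SPDHG requires, and shows that the transition occurs at the recovery threshold.

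\section{Conclusions and open questions}
For the Gaussian regression, classification and recovery problems studied here, we determined whether SPDHG has a dimension-free linear rate. In the presence of curvature, the surplus in the counts~\eqref{eq:cert} gives a regularity measure that can be checked from an approximate solution. Three questions remain.
\begin{itemize}
\item The constant in Lemma~\ref{lem:sub} is exponential in $1/\varepsilon$. Can the scalar model give the exact limiting rate?
\item Theorem~\ref{thm:count} applies to a Gaussian perturbation of any matrix with bounded norm, but Theorem~\ref{thm:main} needs a mean with bounded Frobenius norm. For which other designs are both counts favorable?
\item Our lower bounds choose the initial point. Does the same slowdown occur from $z^0=0$?
\end{itemize}

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:scalar}}\label{sec:pfscalar}
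\begin{proof}
The constants $c,C$ do not depend on $\mu$. The constants in $O(\cdot)$ and $O_P(\cdot)$ may depend on it. We argue along an arbitrary sequence of problems with $N\to\infty$, which gives the stated uniformity.

\emph{Step 1: a regularized problem.} For $\mu\in(0,1/2]$, define $\varphi_k\colon\R\to\R$ by
\[
\varphi_k\big(z_k(t)+\mu w_k(t)\big)=w_k(t)+\mu z_k(t),\qquad t\in\R.
\]
Its slope is $\mu$ on horizontal pieces and $1/\mu$ on vertical pieces. An oblique piece of slope $\Lambda$ gives the slope $(\Lambda+\mu)/(1+\mu\Lambda)$, which belongs to $[1/\kappa,\kappa]\cap[\mu,1/\mu]$. Let $\tilde z$ be the unique zero of the $\mu$-strongly monotone map $\varphi+M$, and set
\[
t^\circ=\frac{\tilde z+\varphi(\tilde z)}{1+\mu}.
\]
Then $\tilde z=z(t^\circ)+\mu w(t^\circ)$ and $-M\tilde z=w(t^\circ)+\mu z(t^\circ)$. Hence $v(t^\circ)=-\mu(z(t^\circ)+Mw(t^\circ))$. When $\|A\|\le\kappa+3$, these relations give
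\begin{equation}\label{eq:regres}
\|z(t^\circ)\|\le C\|\tilde z\|,\qquad\|v(t^\circ)\|+\|z(t^\circ)-\tilde z\|\le C\mu\|\tilde z\|.
\end{equation}

For large $N$, this bound on $\|A\|$ and the event in the third part of Assumption~\ref{as:gauss} hold together with probability at least $1/3$. On this event, put $w^\star=-Mz^\star$ and $z'=z^\star+\mu w^\star$. Then $\varphi(z')+Mz'=\mu(z^\star+Mw^\star)$, and strong monotonicity gives $\|\tilde z-z'\|\le C\sqrt N$. For $\mu\le\mu_0(\kappa)$,~\eqref{eq:regres} and Assumption~\ref{as:gauss} now show that
\begin{equation}\label{eq:size}
\PP\big(c\sqrt N\le\|\tilde x\|,\|\tilde y\|\le C\sqrt N\big)\ge1/3.
\end{equation}
The existence of one such $z'$ also gives the deterministic bound $\|\varphi(0)\|\le C\sqrt N/\mu$. We can therefore fix $R=R(\kappa,\mu)$ such that, for $u\ge0$,
\begin{equation}\label{eq:R}
\mu u^2-\|\varphi(0)\|u\le2/\mu\quad\Longrightarrow\quad u\le R\sqrt N.
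\end{equation}
Since $\ip{\varphi(\tilde z)}{\tilde z}=0$, we have $\|\tilde z\|\le R\sqrt N$ for every $G$.

\emph{Step 2: the scalar model.} Let $M_0z=(A_0^\top y,-A_0x)$ and let $\zeta$ be standard normal in $\R^N$. Given $a_x,a_y\ge0$, $s_x,s_y>0$ and $p\in\R^N$, define $Z=(X,Y)$ by
\begin{equation}\label{eq:model}
\varphi_k(Z_k)+a_kZ_k+(M_0p)_k=s_k\zeta_k.
\end{equation}
Here $(a_k,s_k)=(a_x,s_x)$ for primal $k$ and $(a_k,s_k)=(a_y,s_y)$ for dual $k$. We claim that the parameters can be chosen so that $\E\|Z\|^2\le R^2N$, $p=\E Z$, and
\begin{equation}\label{eq:fixed}
a_x=\frac{\E\ip{\zeta_y}Y}{Ns_y},\quad a_y=\frac{\E\ip{\zeta_x}X}{Ns_x},\quad
s_x^2=\frac{1+\E\|Y\|^2}N,\quad s_y^2=\frac{1+\E\|X\|^2}N.
\end{equation}
To prove this, put $\lambda=\min\{1,R^2N/\E\|Z\|^2\}$. Multiply $\E Z$, $\E\|X\|^2$ and $\E\|Y\|^2$ by $\lambda$ in these five equations. Gaussian integration by parts gives
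\begin{equation}\label{eq:stein}
\E[\zeta_kZ_k]=\E\frac{dZ_k}{d\zeta_k}=s_k\,\E\frac1{a_k+\varphi_k'(Z_k)}.
\end{equation}
The modified equations thus define a continuous map of the compact convex set
\[
[0,1/\mu]^2\times[N^{-1/2},R+1]^2\times\{p:\|p\|\le R\sqrt N\}
\]
into itself. Brouwer's theorem gives a fixed point. There, we multiply~\eqref{eq:model} by $Z_k$, sum, and take expectations. The term with $M_0$ vanishes because $p=\lambda\E Z$. We obtain
\[
\E\ip{\varphi(Z)}Z=a_x\big(Ns_y^2-\E\|X\|^2\big)+a_y\big(Ns_x^2-\E\|Y\|^2\big)\le a_x+a_y\le2/\mu.
\]
Strong monotonicity and~\eqref{eq:R} give $\E\|Z\|^2\le R^2N$. Hence $\lambda=1$, which proves the claim. We define $\Theta_k=(Z_k+\varphi_k(Z_k))/(1+\mu)$.

\emph{Step 3: comparison.} Let $\Phi_k$ be an antiderivative of $\varphi_k$, and set
\begin{align*}
\Phi(x,y)&=\sum_{j=1}^d\Phi_j(x_j)+\ip{A_0x}y-\sum_{i=1}^n\Phi_{d+i}(y_i),\qquad
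\mathcal P(x,y)=\Phi(x,y)+\frac{\ip{Gx}y}{\sqrt N},\\
\mathcal A(x,y)&=\Phi(x,y)+\frac{\|x\|\ip{\zeta_y}y-\|y\|\ip{\zeta_x}x}{\sqrt N}.
\end{align*}
The point $\tilde z$ is the saddle point of $\mathcal P$. Let $\mathcal B_x,\mathcal B_y$ be the centered closed balls of radius $(R+1)\sqrt N$. They always contain $\tilde x,\tilde y$.

Each $Z_k$ is an $O(1)$-Lipschitz function of $\zeta_k$ alone. The Poincar\'e inequality and~\eqref{eq:fixed} give
\begin{gather*}
\|X\|=s_y\sqrt N+O_P(1),\qquad\|Y\|=s_x\sqrt N+O_P(1),\\
\ip{\zeta_y}Y/\sqrt N=a_x\|X\|+O_P(1),\qquad\ip{\zeta_x}X/\sqrt N=a_y\|Y\|+O_P(1).
\end{gather*}
In particular, $X\in\mathcal B_x$ and $Y\in\mathcal B_y$ with probability $1-o(1)$. Independence of the $Z_k$ and the Frobenius bound on $A_0$ give $\E\|M_0(Z-\E Z)\|^2=O(1)$. The primal and dual sums of the $\Phi_k(Z_k)$ have variance $O(N)$. Thus $\mathcal A(X,Y)=\nu+O_P(\sqrt N)$ for a deterministic number $\nu$.

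By~\eqref{eq:model}, $\nabla_x\Phi(X,Y)=s_x\zeta_x-a_xX+A_0^\top(Y-\E Y)$. Strong convexity and the estimates above give, uniformly over $x\in\mathcal B_x$,
\begin{align*}
\mathcal A(x,Y)&\ge\nu+\tfrac\mu2\|x-X\|^2+a_x\big(\|X\|\|x\|-\ip Xx\big)-O_P(\sqrt N)\\
&\ge\nu+\tfrac\mu2\|x-X\|^2-O_P(\sqrt N).
\end{align*}
In the same way, $\mathcal A(X,y)\le\nu-\frac\mu2\|y-Y\|^2+O_P(\sqrt N)$ uniformly over $y\in\mathcal B_y$.

Let $\Gamma\colon\R^d\to\R$ be deterministic and $1$-Lipschitz, and fix $\varepsilon>0$. Consider the compact set
\[
\mathcal S=\{x\in\mathcal B_x:|\Gamma(x)-\E\Gamma(X)|\ge\varepsilon\sqrt N\},
\]
which we may assume nonempty. Since $\Gamma(X)$ has variance $O(1)$, we have $\dist(X,\mathcal S)\ge\varepsilon\sqrt N/2$ with probability $1-o(1)$. The two forms of Lemma~\ref{lem:gordon} now give, with probability $1-o(1)$,
\[
\min_{x\in\mathcal S}\max_{y\in\mathcal B_y}\mathcal P\ge\nu+\frac{\mu\varepsilon^2N}{10},\qquad
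\max_{y\in\mathcal B_y}\min_{x\in\mathcal B_x}\mathcal P\le\nu+\frac{\mu\varepsilon^2N}{20}.
\]
The second quantity equals $\max_{y\in\mathcal B_y}\mathcal P(\tilde x,y)$, so $\tilde x\notin\mathcal S$. We have shown that $\Gamma(\tilde x)=\E\Gamma(X)+o_P(\sqrt N)$. The same argument applies to $\tilde y$ and $Y$.

The function $x\mapsto N^{-1/2}\sum_{j\le d}\psi_j\big((x_j+\varphi_j(x_j))/(1+\mu)\big)$ is $O(1)$-Lipschitz, as is its dual analogue. This proves (b). Taking $\Gamma=\|\cdot\|$ and using~\eqref{eq:size}, we find that
\[
c\le s_x,s_y\le C
\]
for large $N$, and that $\|\tilde z\|\le C\sqrt N$ with probability $1-o(1)$. With~\eqref{eq:regres}, this proves (a).

\emph{Step 4: densities.} The Cauchy--Schwarz inequality in~\eqref{eq:fixed} gives $a_x\le s_x/s_y\le C$ and $a_y\le s_y/s_x\le C$. Equation~\eqref{eq:model} can be written as
\[
\Omega_k(\Theta_k)=s_k\zeta_k-(M_0p)_k,\qquad\Omega_k(t)=(1+\mu a_k)w_k(t)+(\mu+a_k)z_k(t).
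\]
The slopes of $\Omega_k$ lie between $\min\{1,\mu+a_k\}$ and $C$. Hence the density of $\Theta_k$ is at most $C$.

Since $\|M_0p\|\le C\sqrt N$, all but $N/(2\kappa)$ indices have $|(M_0p)_k|\le C$. Take a marked index with this property. The values of $\zeta_k$ for which $\Theta_k\in J_k$ lie in $[-C,C]$, where the normal density is at least $c$. The increasing function $\zeta_k\mapsto Z_k$ grows by at least $1/(\kappa(1+\kappa))$ over these values, because the piece is not vertical. The first equality in~\eqref{eq:stein} gives $\E[\zeta_kZ_k]\ge c$.

There are at least $N/(2\kappa)$ such indices on each side, and $\E[\zeta_kZ_k]\ge0$ for all other indices. By~\eqref{eq:fixed}, $a_x,a_y\ge c$. The slopes of $\Omega_k$ are therefore at least $c$, and (c) follows.

\emph{Step 5: the counts.} Put $\pi_k=a_k/(a_k+\varphi_k'(Z_k))$. Equations~\eqref{eq:fixed} and~\eqref{eq:stein} give the identity
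\begin{equation}\label{eq:balance}
\sum_{k\le d}\E\pi_k=Na_xa_y=\sum_{k>d}\E\pi_k.
\end{equation}
Since $c\le a_k\le C$, the slopes computed in Step 1 give, almost surely,
\[
1_{\mathsf H_k}(\Theta_k)+c\,1_{\mathsf O_k}(\Theta_k)-C\mu\ \le\ \pi_k\ \le\ 1-1_{\mathsf V_k}(\Theta_k)-c\,1_{\mathsf O_k}(\Theta_k)+C\mu.
\]
Insert the lower bound in the primal sum of~\eqref{eq:balance} and the upper bound in the dual sum. This gives the first inequality of (d). Exchanging the two sums gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:verify}}\label{sec:pfverify}
\begin{proof}
Constants in this proof may depend on $\ell$, $r$ and the noise variance. In the translated variable, $f_i(u)=\ell(u-e_i)$ and $g_j(x)=r(x+\xn_j)$. The graph of $\partial r$ has a nonvertical piece because $r$ is finite. The graph of $\partial\ell^*$ has one because $\ell$ is not affine. With probability $1-o(1)$, at least half of the $e_i$ are bounded by a constant. This gives the first two parts of Assumption~\ref{as:gauss}.

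It suffices to show that the event in the third part has probability $1-o(1)$ jointly in $(G,e)$. We work on the event of Lemma~\ref{lem:sub} with $\varepsilon=1/(2\kappa)$, and assume that $\|e\|\le C\sqrt N$.

\emph{Upper bound.} The objective is finite and coercive, so $\Zs\neq\emptyset$. Both $\ell(u)$ and $r(u)$ are at least $c|u|-C$. Comparison with $x=0$ gives $\|x^\star\|_1+\|Ax^\star\|_1\le CN$. Thus all but $n/2$ entries of $(x^\star,Ax^\star)$ are bounded by a constant, and Lemma~\ref{lem:sub} gives $\|x^\star\|\le C\sqrt N$. Subgradients of $\ell$ grow at most linearly, so $\|y^\star\|\le C\sqrt N$.

For the lower bounds, fix a small $\delta>0$, on which the constants below do not depend. If $\res(z)\le\delta\sqrt N$, there are $\xi\in\partial g(x)$ and $u$ with $y\in\partial f(u)$ such that
\[
\|\xi+A^\top y\|\le\delta\sqrt N,\qquad\|u-Ax\|\le\delta\sqrt N.
\]

\emph{Lower bound on $\|x\|$.} Suppose that $\|x\|\le\delta\sqrt N$. Then $\|u\|\le C\delta\sqrt N$, so at most $C\delta N$ rows have $|u_i|>\sqrt\delta$. With probability $1-o(1)$, at most $C\sqrt\delta N$ of the points $-e_i$ are within $\sqrt\delta$ of a kink of $\ell$. The derivative of $\ell$ is the sum of a Lipschitz function and a bounded step function. Hence $y^\circ_i=\ell'(-e_i)$ satisfies $\|y-y^\circ\|\le C\delta^{1/4}\sqrt N$.

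We also have $|\xi_j|\le C_1(1+|x_j|)$ for a constant $C_1$. It follows that
\[
\dist\big(A^\top y^\circ,[-C_1,C_1]^d\big)\le C\delta^{1/4}\sqrt N.
\]
Given $e$, the entries of $A^\top y^\circ$ are independent centered Gaussians with variance $\|y^\circ\|^2/N$. With probability $1-o(1)$, this variance is at least $c$, and the distance above is at least $c\sqrt N$. This is a contradiction for small $\delta$.

\emph{Lower bound on $\|y\|$.} Suppose that $\|y\|\le\delta\sqrt N$. Then $\|\xi\|\le C\delta\sqrt N$, so all but $C\delta N$ entries of $(\xi,y)$ have magnitude at most $\sqrt\delta$. Let $x^\circ_j$ be the minimizer of $g_j$. Since $r$ is PLQ with a unique minimizer, $|\xi_j|\le\sqrt\delta$ implies $|x_j-x^\circ_j|\le C\sqrt\delta$ for small $\delta$. Since $\ell$ is coercive, $|y_i|\le\sqrt\delta$ implies $|u_i-e_i|\le C_2$ for a constant $C_2$. Lemma~\ref{lem:sub} then gives $\|x\|\le C\sqrt N$.

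We cover all such $x$ by choosing the exceptional coordinates and a net on them. The result is a deterministic $C\sqrt{\delta N}$-net with at most $\exp(C\delta N\log(1/\delta))$ points. Some point $x'$ of this net must satisfy $|(Ax')_i-e_i|\le C_2+1$ for all but $C\delta N$ rows. For fixed $x'$ and $A$, these events are independent, and each has probability at most $\PP(|e_1|\le C_2+1)<1$. For small $\delta$, Hoeffding's inequality bounds the probability for one net point by $e^{-cN}$. The union bound over the net then tends to zero.
\end{proof}

\end{document}
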